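# Stable Coordinates for Populations of Trees, without a Correspondence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis for trees begins with a correspondence, which decides how the children of each node are lined up across subjects. Minimizing over all correspondences gives an intrinsic distance, but leaves no coordinates to analyze. We show that every population of unordered trees of size at most $N$, with any depth and any degrees, has good coordinates for this distance, and that $O(\log^2N)$ sampled trees suffice to find them in polynomial time. The coordinates stretch no distance by more than a factor $O(\log^3N)$, and they retain the variation of every large subpopulation. They also give sublinear nearest neighbor search with polylogarithmic approximation. In contrast, every rule for fixing a correspondence stretches some distance by a power of $N$.

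## 1 Introduction

Object Oriented Data Analysis, introduced by Wang and Marron (2007), studies populations of complex objects such as trees. Aydın, Pataki, Wang, Bullitt and Marron (2009) gave a linear time Principal Component Analysis (PCA) for binary trees and applied it to brain arteries. Alfaro et al. (2014) extended it to trees of any degree.

These methods record which positions of a common frame each tree occupies. The children of every node must therefore first be ordered, for instance by thickness or by number of descendants. This choice of *correspondence* affects the conclusions: Aydın et al. found a significant age effect under one rule and none under the other. Later studies of the arteries used other representations, such as Dyck paths (Shen et al., 2014) and persistence diagrams (Bendich et al., 2016).

The choice can be avoided by comparing each pair of trees under its own best correspondence, as in Feragen et al. (2013). For the Hamming distance this gives the unordered form of the distance of Selkow (1977), which is a discrete version of the tree distance of Chuang and Jegelka (2022). But the pairwise correspondences need not be consistent with one another, so the coordinates are lost. Are there other coordinates, which move little when a tree changes little, and still show the variation in the population?

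Our main contribution, Theorem 2.1, is that such coordinates always exist, up to a factor $O(\log^3N)$, and can be learned from a small sample. No assumption is made on the population.

In metric geometry such a map is called an embedding of low *average distortion* (Rabinovich, 2008; Naor, 2021). The general theorem of Bourgain (1985) gives a factor logarithmic in the number of distinct trees, and that number can be exponential in $N$. The closest earlier results concern trees of height one, where our distance becomes the earth mover's distance over a Hamming cube. For that case Andoni, Indyk and Krauthgamer (2008) gave an $\ell_1$ embedding with distortion $O(\log^2N)$. Jayaram, Waingarten and Zhang (2024) used sampled data to obtain hashing with approximation $\tilde O(\log N)$, and Khot and Naor (2006) proved a logarithmic lower bound on distortion. Applying an embedding once per level multiplies the losses, as in the recursion of Ostrovsky and Rabani (2007) for strings, and gives a bound exponential in the height. We know of no published bound subpolynomial in $N$ for trees of unrestricted height.

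Our construction makes the losses add. No embedding is passed from one level to the next. What is passed is a short list of *virtual trees*, which are functions whose Lipschitz constant stays at one. Whatever this list fails to explain is recorded in coordinates that vanish on most of the population.

Subsection 2.1 defines the distance. Subsection 2.2 constructs the coordinates and states Theorem 2.1. Subsection 2.3 gives its consequences and limits. Section 3 contains the proofs.

## 2 Trees and Analysis

Throughout, $N\ge4$, and $\|\cdot\|$ is the $\ell_1$ norm.

### 2.1 Tree Correspondence

**Definition 2.1.** A **tree** is a finite rooted tree, possibly empty, with unordered children. Each node $v$ carries an attribute set $\alpha(v)\subseteq\{0,\dots,N\}$ containing $0$. The **size** of a tree $x$ is $|x|=\sum_v|\alpha(v)|$. The set of trees of size at most $N$, up to isomorphism, is $\mathcal X_N$. A **full subtree** consists of a node and all its descendants.

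When only topology is studied, every $\alpha(v)$ is $\{0\}$ and $|x|$ counts nodes. Discretized thickness or location can be included in unary.

**Definition 2.2.** A **correspondence** between $x$ and $y$ is a partial one-to-one matching of their nodes, in which two matched nodes are both roots or have their parents matched to each other. A matched pair $v,v'$ costs $|\alpha(v)\triangle\alpha(v')|$, and an unmatched node $v$ costs $|\alpha(v)|$. The **distance** $d(x,y)$ is the least total cost.

For binary trees without attributes, this is the distance of Aydın et al. minimized over all left-right choices. It is computable in polynomial time, by solving one assignment problem for each pair of full subtrees.

An *edit* adds or deletes one nonzero attribute, or one leaf with attribute set $\{0\}$. The nodes that survive $k$ edits define a correspondence of cost at most $k$. Conversely, a correspondence of cost $k$ gives $k$ edits, with all deletions first. Thus $d$ is the shortest path metric of edits within $\mathcal X_N$, and Lipschitz bounds need only be checked for one edit.

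A toy example shows the trouble with a fixed rule. Below a root, place a path and a complete binary tree, each with $k$ nodes. Adding a leaf to one or to the other gives two trees at distance at most $2$. Putting the child with more descendants on the left moves them to Hamming distance at least $4(k-\log_2(k+1))$.

### 2.2 Tree-Lines and Virtual Trees

A tree-line grows along a downward path. We use such paths to take trees apart.

**Definition 2.3.** Let $w$ be a node of $a$, and let $v_1,\dots,v_h=w$ be the path from the root. Removing the path leaves full subtrees, called **branches**. The **split** $\sigma=(a,w)$ records the set
$$S=\{(t,u):t\le h,\ u\in\alpha(v_t)\}$$
and, for each $t=1,\dots,N$, the list $b_{t1},\dots,b_{tN}$ of branches attached to $v_t$. The lists are in arbitrary order and are padded with empty trees. The empty tree has one split $\sigma_\emptyset$, with $S$ and all branches empty.

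For splits of $a$ and $a'$, with the lists in any order, matching the two paths from the top gives
$$d(a,a')\le|S\triangle S'|+\sum_{t,j}d(b_{tj},b'_{tj}).\tag{2.1}$$

**Definition 2.4.** A **virtual tree** is a function $c:\mathcal X_N\to\mathbb Z_{\ge0}$ such that
$$|c(a)-c(b)|\le d(a,b)\le c(a)+c(b)\quad\text{for all }a,b.$$
A **dictionary** $\mathcal D$ is a finite list of virtual trees that includes $c_\emptyset(a)=|a|$. Its **residual** is $e(a)=\min_{c\in\mathcal D}c(a)$.

Virtual trees are the functions of Katětov (1988). Each behaves like the distance to a point, which need not be a tree. Note that $e(\emptyset)=0$.

Next we label trees at all scales, adapting the random partitions of Calinescu, Karloff and Rabani (2005) and Fakcharoenphol, Rao and Talwar (2004). Put $R_i=2^i-1$, and let $I$ be least with $R_I\ge N$, so that $R_I\le2N$.

**Definition 2.5.** Order $\mathcal D$ uniformly at random. Put $\tau_0=0$, and for $0<i<I$ draw $\tau_i$ independently and uniformly from $\{2^{i-1},\dots,R_i\}$. For $0\le i<I$, the **label** $c_i^a$ of $a$ is the first $c\in\mathcal D$ with $c(a)\le e(a)+\tau_i$. Put $c_I^a=c_\emptyset$. The vector $\psi(a)$ has entry $2^i$ in the coordinate named $(i;c_i^a,\dots,c_I^a)$, for each $i<I$, and is zero elsewhere.

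If $i(a,b)$ is the least $i$ such that $c_j^a=c_j^b$ for all $j\ge i$, then
$$\|\psi(a)-\psi(b)\|=2R_{i(a,b)}.\tag{2.2}$$

**Definition 2.6.** The **code** of a split is the nonnegative integer vector
$$G(\sigma)=\Big(\mathbf 1_S,\ \sum_j\psi(b_{1j}),\ \dots,\ \sum_j\psi(b_{Nj})\Big).$$
For a tree $b$, and a split $\sigma^*$ with data $S^*,b^*_{tj}$, define
$$\lambda_b(a)=\min_{0\le i\le I}\Big\{2R_i+\max_{i\le j\le I}\big(c_j^b(a)-R_j\big)\Big\},\tag{2.3}$$
$$C_{\sigma^*}(a)=\min\Big\{|S\triangle S^*|+\sum_{t,j}\lambda_{b^*_{tj}}(b_{tj})\Big\}.\tag{2.4}$$
The last minimum is over all splits of $a$ and all orders of their lists.

Writing entries in unary, we regard codes as subsets of a finite set $\Omega$, which depends only on $\mathcal D$ and $N$. The $\ell_1$ distance becomes the size of the symmetric difference. The next definition uses coordinate sampling, as in Indyk and Motwani (1998), stopped as soon as it finds something new.

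**Definition 2.7.** Let $\mathcal Z$ be a nonempty family of subsets of $\Omega$, and order $\Omega$ uniformly at random. For $z\notin\mathcal Z$, let $J$ be the shortest initial segment such that $z\cap J\ne z'\cap J$ for all $z'\in\mathcal Z$. The **key** of $z$ is $(J,z\cap J)$. The vector $\varphi(z)$ has the entry
$$r(z)=\min_{z'\in\mathcal Z}|z\triangle z'|$$
in the coordinate named by the key, and is zero elsewhere. For $z\in\mathcal Z$ put $r(z)=0$ and $\varphi(z)=0$.

Now let $\mu$ be a probability distribution on $\mathcal X_N$. Put $K=\lceil2\log_2N\rceil+2$, and draw $K$ independent batches of $m$ independent trees from $\mu$. Start with $\mathcal D_0=\{c_\emptyset\}$ and $g_0=0$. Stage $k=1,\dots,K$ uses fresh randomness and new coordinates, and has four steps.

1. Construct $\psi_k$ and $G_k$ from $\mathcal D_{k-1}$.
2. Take as *reference splits* $\sigma_\emptyset$ and all splits of all full subtrees in batch $k$. Let $\mathcal Z_k$ be the family of their codes, and construct $\varphi_k$ from it.
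3. Let $\mathcal D_k$ consist of $c_\emptyset$ and the functions $C_{\sigma^*}$ of the reference splits. Call its residual $e_k$.
4. Put $g_k(\emptyset)=0$ and, for nonempty $a$,
$$F_k(\sigma)=\varphi_k(G_k(\sigma))+\sum_{t,j}g_{k-1}(b_{tj}),\qquad g_k(a)=\sum_{w\in a}\frac{|\alpha(w)|}{|a|}F_k(a,w).\tag{2.5}$$

Finally construct $\psi_{K+1}$ from $\mathcal D_K$. Run the whole procedure $B$ times, with the same batches and otherwise independent randomness. Let $\bar g$ and $\bar\psi$ be the concatenations of the $B$ copies of $g_K/B$ and of $\psi_{K+1}/B$. The coordinates of a tree $x$ are
$$f(x)=8\,(\bar g(x),\bar\psi(x)).$$

**Theorem 2.1.** *Let $1/N\le\varepsilon\le1$. There are $m=O(\varepsilon^{-1}\log N)$, $B=N^{O(1)}$ and $\Lambda=O(\log^3N)$, with absolute implied constants, such that for every $\mu$ the following hold with probability at least $1-1/N$.*

*(a) For all $x,y\in\mathcal X_N$,*
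$$\|f(x)-f(y)\|\le\Lambda\,d(x,y).$$

*(b) For every $x\in\mathcal X_N$, every $A\subseteq\mathcal X_N$ with $\mu(A)\ge\varepsilon$, and every $q\ge1$,*
$$\mathbb E_{Y\sim\mu}\big[\|f(x)-f(Y)\|^q\,\big|\,Y\in A\big]\ \ge\ \mathbb E_{Y\sim\mu}\big[d(x,Y)^q\,\big|\,Y\in A\big].$$

*The construction uses $O(\varepsilon^{-1}\log^2N)$ sampled trees and time $N^{O(1)}$. Each vector $f(x)$ has $N^{O(1)}$ nonzero entries and is computed in time $N^{O(1)}$.*

### 2.3 Population Results

Apply (b) to the set of $y$ with $\|f(x)-f(y)\|<d(x,y)$. This set must have mass below $\varepsilon$. Hence for every tree $x$, whether or not it belongs to the population,
$$\mu\big\{y:\ d(x,y)\le\|f(x)-f(y)\|\le\Lambda\,d(x,y)\big\}>1-\varepsilon.\tag{2.6}$$

Ordinary PCA is now available. Let $u(x)$ be the indicator function of $\{(i,s):0\le s\le f_i(x)\}$. In $L_2$,
$$\langle u(x),u(y)\rangle=\sum_i\min\{f_i(x),f_i(y)\},\qquad\|u(x)-u(y)\|_2^2=\|f(x)-f(y)\|.$$
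Thus $u$ takes the place of the node indicator vector of an ordered tree. For a subpopulation $A$ of mass at least $\varepsilon$, let $V_A$ be half the mean distance between two independent members. The PCA eigenvalues of $u$ on $A$ sum to a number between $V_A$ and $\Lambda V_A$. This holds even if $A$ is chosen after seeing $f$. The components are directions in $L_2$ rather than tree-lines, and we do not assert that a few of them suffice.

The second consequence concerns search. The general link between average distortion and search is due to Andoni and Cheikhi (2021) and Kush, Nikolov and Tang (2021). Here (2.6) allows a short direct argument.

**Theorem 2.2.** *Fix $0<\rho\le1$. Given $n$ distinct trees in $\mathcal X_N$ and $r\ge1$, one can build a randomized data structure, in time and space $n^{1+\rho}N^{O(1)}$, with query time $n^\rho N^{O(1)}$. If a query in $\mathcal X_N$ is within distance $r$ of a data tree, then with probability at least $0.9$ the answer is a data tree within distance $O(r\log^3N)$.*

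Theorem 2.1 has two limits. First, $\Lambda$ must be at least of order $\log N$. Indeed, stars whose leaves carry the cosets of a linear code reproduce the example in Section 3 of Khot and Naor (2006), whose argument bounds average distances. Second, the exceptional set in (2.6) cannot be removed, because of the following result.

**Theorem 2.3.** *There is a constant $c>0$ such that for all $N$ and all $\gamma>1$ there is an $r>0$ with the following property. Suppose two parties hold binary trees $x,y\in\mathcal X_N$ without attributes. If, with shared randomness and $s$ bits of communication, they distinguish $d(x,y)\le r$ from $d(x,y)\ge\gamma r$ with probability at least $2/3$, then $\gamma(s+4)\ge cN^{0.06}$.*

In $\ell_1$, a gap of a factor $2$ is detected with $O(1)$ bits (Kushilevitz, Ostrovsky and Rabani, 2000). So a map into $\ell_1$ that shrinks no distance must stretch some distance by $\Omega(N^{0.06})$. A rule for ordering children never shrinks distances. Every such rule, even a trained or randomized one, therefore puts some two trees that differ by one leaf at expected Hamming distance $\Omega(N^{0.06})$.

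The findings can be summarized as follows.

- No rule for fixing a correspondence is stable on all trees.
- Every population has stable coordinates that retain its variation.
- The best factor lies between $\log N$ and $\log^3N$, up to constants. Its exact order is open.
- The running times are large polynomials, and the method has not been tried on real data.

## 3 Embedding proofs

Each tree has at most $N^2$ splits of full subtrees. So every $\mathcal D_k$ and $\mathcal Z_k$ has at most $M=2+mN^2$ members. Put $L=1+\ln M$. In Claims 3.1–3.4, $\mathcal D$ and $\mathcal Z$ are fixed and have at most $M$ members.

**Claim 3.1.** *For all $a,b$, we have $\mathbb E\|\psi(a)-\psi(b)\|\le16L\,d(a,b)$.*

**Proof:** Assume $d(a,b)=1$. For $c\in\mathcal D$, the numbers $c(a)-e(a)$ and $c(b)-e(b)$ differ by at most $2$. Let $\xi_c$ be the smaller one. Number the dictionary $c_1,c_2,\dots$ by nondecreasing $\xi_c$. By (2.2),
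$$\|\psi(a)-\psi(b)\|\le\sum_{i<I}2^{i+2}\,\mathbf 1[c_i^a\ne c_i^b].$$

Suppose $c_i^a\ne c_i^b$, and let $c_j$ be the first member in the random order with $\xi_{c_j}\le\tau_i$. It passes the test of Definition 2.5 for only one of $a,b$, so $\tau_i\in\{\xi_{c_j},\xi_{c_j}+1\}$. It also precedes $c_1,\dots,c_{j-1}$. The latter event has probability $1/j$ and is independent of $\tau_i$.

The $\tau_i$ have disjoint ranges, so $\sum_i2^{i+2}\Pr(\tau_i=u)\le8$ for every integer $u$. The expectation is therefore at most $\sum_{j\le M}16/j\le16L$. ∎

**Claim 3.2.** *Each $\lambda_b$ is a virtual tree, and $\lambda_b(a)\le e(a)+\|\psi(a)-\psi(b)\|$. In particular,*
$$d(a,b)\le e(a)+e(b)+\|\psi(a)-\psi(b)\|.\tag{3.1}$$

**Proof:** Minima and maxima of $1$-Lipschitz functions are $1$-Lipschitz. Let the minimum in (2.3) be attained at $i$ for $a$ and at $i'$ for $a'$, where $i\le i'$. Taking $j=i'$ in both maxima gives
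$$\lambda_b(a)+\lambda_b(a')\ge\big(c_{i'}^b(a)-R_{i'}\big)+\big(c_{i'}^b(a')+R_{i'}\big)\ge d(a,a').$$
The case $a=a'$ shows that $\lambda_b\ge0$. So $\lambda_b$ is a virtual tree.

For $j\ge i(a,b)$ we have $c_j^b(a)=c_j^a(a)\le e(a)+R_j$. For $j=I$ this holds because $|a|\le R_I$. Thus $\lambda_b(a)\le e(a)+2R_{i(a,b)}$, and (2.2) gives the stated bound. Finally, (3.1) follows from $d(a,b)\le\lambda_b(a)+\lambda_b(b)$. ∎

The next claim is the reason that losses do not multiply. Both the Lipschitz constant and the coefficient of the old residuals remain one.

**Claim 3.3.** *Each $C_{\sigma^*}$ is a virtual tree. For every split $\sigma$ of $a$,*
$$C_{\sigma^*}(a)\le\sum_{t,j}e(b_{tj})+\|G(\sigma)-G(\sigma^*)\|.$$

**Proof:** Take optimal splits and orders in (2.4) for two trees $a,a'$. By Claim 3.2 and the triangle inequality for $\triangle$, the sum $C_{\sigma^*}(a)+C_{\sigma^*}(a')$ is at least the right side of (2.1). So it is at least $d(a,a')$.

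Now let $a'$ arise from $a$ by one addition. If $w$ is a node of $a$, the splits $(a,w)$ and $(a',w)$ differ in one element of $S$, or by one edit in one branch, which may have been empty. If $w$ is a new leaf, then $(a',w)$ differs in one element of $S$ from the split of $a$ at the parent of $w$, or from $\sigma_\emptyset$ if $a$ is empty. So each candidate in (2.4) for one tree has a counterpart for the other, with value differing by at most one. Hence $C_{\sigma^*}$ is $1$-Lipschitz.

For the inequality, fix $t$, and pair the $b_{tj}$ with the $b^*_{tj}$ greedily, as is usual for transport on a tree metric (see Charikar, 2002). For $i=0,\dots,I$ in turn, pair as many of the remaining trees as possible within each class having the same labels at scales $i,\dots,I$. All trees are paired at the end.

The classes are nested. So after round $i$, the number of unpaired trees in a class of scale $i$ is the absolute difference of its counts in the two lists. For $i<I$, exactly these trees contribute, $2^i$ each, in the coordinate of that class, to the sum of $\psi$-distances between partners. In the resulting order, therefore,
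$$\sum_j\|\psi(b_{tj})-\psi(b^*_{tj})\|=\Big\|\sum_j\psi(b_{tj})-\sum_j\psi(b^*_{tj})\Big\|.$$
Use these orders in (2.4) and apply Claim 3.2. ∎

By induction, every $\mathcal D_k$ is a dictionary. Minimizing over reference splits gives, for every split $\sigma$ of $a$,
$$e_k(a)\le\|\varphi_k(G_k(\sigma))\|+\sum_{t,j}e_{k-1}(b_{tj}).\tag{3.2}$$

**Claim 3.4.** *For all $z,\tilde z\subseteq\Omega$, we have $\mathbb E\|\varphi(z)-\varphi(\tilde z)\|\le3L\,|z\triangle\tilde z|$.*

**Proof:** Assume $z\triangle\tilde z=\{\omega\}$. Then $|r(z)-r(\tilde z)|\le1$, and
$$r_0:=\min\{r(z),r(\tilde z)\}=\min_{z'\in\mathcal Z}|(z\triangle z')\setminus\{\omega\}|.$$
If $r_0=0$, the two vectors are at distance at most $1$.

Otherwise, generate the order of $\Omega$ by independent exponential clocks of rate one. Let $T$ be the first time by which a clock has rung in each of the sets $(z\triangle z')\setminus\{\omega\}$. Then $\Pr(T>s)\le\min\{1,M\exp(-r_0s)\}$, so $\mathbb ET\le L/r_0$.

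If the clock of $\omega$ rings after $T$, the two keys coincide. That clock is independent of $T$, so the keys differ with probability at most $\mathbb ET$. The vectors are at distance at most $1$ when the keys coincide, and at most $2r_0+1$ otherwise. The expectation is at most $1+2L\le3L$. ∎

**Claim 3.5.** *For every outcome of the construction and all $x,y\in\mathcal X_N$,*
$$d(x,y)\le2\big(\|g_K(x)\|+\|g_K(y)\|+\|\psi_{K+1}(x)-\psi_{K+1}(y)\|\big).$$

**Proof:** Let $a$ be nonempty, and choose $w$ with probability $|\alpha(w)|/|a|$. For a node $v$, let $X_v$ be the size of the branch containing $v$, or $0$ if $v$ is on the path. If $X_v\ge s\ge1$, then $w$ lies outside the smallest full subtree that contains $v$ and has size at least $s$. Hence
$$\mathbb E_wX_v\le\sum_{s=1}^{|a|}\Big(1-\frac s{|a|}\Big)\le\frac{|a|}2,$$
and so
$$\mathbb E_w\sum_{t,j}|b_{tj}|^2=\sum_v|\alpha(v)|\,\mathbb E_wX_v\le\frac{|a|^2}2.\tag{3.3}$$

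We show by induction that
$$e_k(a)\le\|g_k(a)\|+2^{-k}|a|^2.$$
This is clear for empty $a$, and for $k=0$, where $e_0(a)=|a|$. For the step, insert the induction hypothesis in (3.2) and average over $w$. All vectors in (2.5) are nonnegative, so their norms add, and (3.3) bounds the remaining term.

Thus $e_K(x)\le\|g_K(x)\|+1/4$. By (3.1), $d(x,y)-1/2$ is at most the sum in parentheses in the claim. If $x\ne y$, then $d(x,y)-1/2\ge d(x,y)/2$. The case $x=y$ is trivial. ∎

**Claim 3.6.** *For any fixed batches, and $d(a,a')=1$,*
$$\mathbb E\|g_K(a)-g_K(a')\|\le48KL^2+32K^2L.$$
*Moreover, $\|g_K(a)\|\le4KN^2$ for every outcome.*

**Proof:** Let $\sigma$ be a split of $a$. Since $G_k(\sigma_\emptyset)\in\mathcal Z_k$,
$$\|\varphi_k(G_k(\sigma))\|\le|S|+\sum_{t,j}\|\psi_k(b_{tj})-\psi_k(\emptyset)\|.$$
The right side is always at most $4N|a|$, and by Claim 3.1 its mean is at most $16L|a|$. The branch sizes sum to at most $|a|$. Induction in (2.5) therefore gives
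$$\|F_k(\sigma)\|\le4Nk|a|,\qquad\mathbb E\|F_k(\sigma)\|\le16Lk|a|,\tag{3.4}$$
and the same bounds for $g_k(a)$.

Let $\Lambda_k$ be the largest value of $\mathbb E\|g_k(a)-g_k(a')\|$ over single edits. Suppose $a'$ arises from $a$ by adding an attribute to a node $v$, or by adding a leaf $v$. Then
$$g_k(a')-g_k(a)=\sum_{w\in a}\frac{|\alpha(w)|}{|a'|}\big(F_k(a',w)-F_k(a,w)\big)+\frac{F_k(a',v)-g_k(a)}{|a'|}.$$
By (3.4), the last term has expected norm at most $32Lk$.

In each other term, the two splits differ in one element of $S$ or by one edit in one branch. By Claim 3.1, their codes are at expected distance at most $16L$. Conditioning on the earlier stages and the labels of stage $k$ fixes these codes and $\mathcal Z_k$. Claim 3.4 then bounds the expected change in $\varphi_k$ by $48L^2$. The sum over branches changes by at most $\Lambda_{k-1}$ in expectation. Therefore
$$\Lambda_k\le\Lambda_{k-1}+48L^2+32Lk,\qquad\Lambda_0=0,$$
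and the claim follows. ∎

**Claim 3.7.** *Let $0<\delta<1$. Except with probability $KN^2\delta^{-1}\exp(-\delta m)$, every coordinate of $g_K$ is nonzero only on a set of $\mu$-mass at most $\delta$.*

**Proof:** Fix $k$. Condition on the earlier stages, on the labels of stage $k$, and on its order of $\Omega$. All of these are independent of batch $k$.

A *pattern* is a pair $(J,U)$, where $J$ is an initial segment of $\Omega$ and $U\subseteq J$. It *extends* $(J',U\cap J')$ for each initial segment $J'\subseteq J$. A tree $y$ *shows* the pattern if $G_k(\sigma)\cap J=U$ for some split $\sigma$ of a full subtree of $y$. Call a pattern *common* if the trees showing it have mass greater than $\delta$.

Consider the common patterns that are maximal under extension. No code agrees with two of them, so each tree shows at most $N^2$ of them. Hence there are at most $N^2/\delta$. Each is missed by batch $k$ with probability at most $\exp(-\delta m)$.

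If none is missed, every common pattern agrees with a member of $\mathcal Z_k$, and so is not a key. By (2.5), a coordinate of stage $k$ is nonzero in $g_K(y)$ only if it is a key shown by $y$. Summing the failure probabilities over $k$ proves the claim. ∎

**Proof of Theorem 2.1:** Given the batches, the $B$ runs are independent. Consider the norm of the change in $(g_K,\psi_{K+1})$ under a fixed edit. By Claims 3.1 and 3.6, it is at most $12KN^2$, and its mean is at most
$$\Lambda'=48KL^2+32K^2L+16L.$$
By Hoeffding's inequality, its average over the runs exceeds $\Lambda'+1$ with probability at most $\exp(-2B/(12KN^2)^2)$. Every tree is built by at most $N$ additions, so there are $\exp(O(N\log N))$ pairs of trees. A suitable $B=O(N^6)$, independent of $m$, thus gives (a) with $\Lambda=8(\Lambda'+1)$, except with probability $1/(2N)$.

Put $\delta=\varepsilon/4$, and choose $m=O(\varepsilon^{-1}\log N)$ so that
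$$BKN^2\delta^{-1}\exp(-\delta m)\le\frac1{2N}.$$
Since $\varepsilon\ge1/N$, we have $L=O(\log N)$ and $\Lambda=O(\log^3N)$. Except with probability $1/(2N)$, the conclusion of Claim 3.7 holds in every run. Assume that it does.

Fix $x$ and $A$, let $Y$ have law $\mu$ conditioned on $A$, and put
$$W=\|\bar g(x)-\bar g(Y)\|+\|\bar\psi(x)-\bar\psi(Y)\|=\tfrac18\|f(x)-f(Y)\|.$$
Each coordinate of $\bar g(Y)$ vanishes with probability at least $3/4$, so $\mathbb EW\ge\frac34\|\bar g(x)\|$. Average Claim 3.5 over the runs, and use $\|\bar g(Y)\|\le\|\bar g(x)\|+\|\bar g(x)-\bar g(Y)\|$. This gives
$$d(x,Y)\le2W+4\|\bar g(x)\|\le2W+\tfrac{16}3\,\mathbb EW.$$
By the inequalities of Minkowski and Jensen, $(\mathbb E\,d(x,Y)^q)^{1/q}\le8(\mathbb EW^q)^{1/q}$. This is (b).

It remains to check the running time. Store $C_{\sigma^*}$ as $S^*$ together with the labels of its branches. To process a tree $x$, evaluate $\mathcal D_0,\mathcal D_1,\dots$ in turn on $\emptyset$ and on all full subtrees of $x$. Each value (2.4) takes at most $N^2$ assignment problems, with integer costs at most $3N$.

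Codes have polynomial size. A key is specified by $z\cap J$ and the last element of $J$, which belongs to $z$ or to a reference code. So the order of $\Omega$ can be generated on demand, by inserting each element at a uniformly random rank when it is first met. Finally, (2.5) is a dynamic program over full subtrees, whose denominators divide $(N!)^K$. Each $g_K(x)$ has at most $KN^2$ nonzero entries. ∎

**Proof of Theorem 2.2:** We may assume $N\ge4/\rho$. We build a search tree recursively on a set $P$ of data trees. If $|P|=1$, store its member. Otherwise apply Theorem 2.1 to the uniform distribution on $P$, with $\varepsilon=1/4$.

Let $D=N^{O(1)}$ bound the number of nonzero entries of any $f(x)$. Round entries down to multiples of $1/(4D)$, which changes distances by at most $1/2$, and then double them. Since $d$ is integer valued, (a) and (2.6) survive with $\Lambda$ replaced by $2\Lambda+1$, which we again call $\Lambda$. In unary, each vector is now a set of polynomially many elements of weight $1/(2D)$.

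Let $U(x)$ be the symmetric difference of this set with the set of elements occurring in more than half of the members of $P$. Distances are unchanged, and each element lies in $U(y)$ for at most half of the $y\in P$.

Put $R=8\Lambda r/\rho$, and draw $\theta$ uniformly from $[R,2R]$. The *core* consists of the trees $x$ for which $U(x)$ has weight at most $\theta$. Group the other trees by the first element of $U(x)$ in a random order (Broder, 1997). Each of these groups holds at most half of $P$, and we recurse on it. We recurse on the core too, unless it holds more than half of $P$. In that case we store one of its data trees, $y_0$. A query follows its own group.

Suppose a query $x$ reaches such a $y_0$, and (2.6) holds at that node. The exceptional sets of $x$ and $y_0$ each hold less than a quarter of $P$, so some data tree $y$ in the core avoids both. Then
$$d(x,y_0)\le d(x,y)+d(y,y_0)\le4\theta\le8R.$$

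Now let $p\in P$ with $d(x,p)\le r$. The conclusion of Theorem 2.1 fails at this node with probability at most $\rho/4$. If it holds, the threshold $\theta$ separates $x$ from $p$ with probability at most $\Lambda r/R=\rho/8$. If both are outside the core, their first elements differ with probability
$$\frac{|U(x)\triangle U(p)|}{|U(x)\cup U(p)|}\le\frac\rho8.$$
There are at most $\log_2n$ steps. So the search returns a tree within distance $8R$ with probability at least $(1-\rho/2)^{\log_2n}\ge n^{-\rho}$.

Build $\lceil3n^\rho\rceil$ independent search trees, and return the closest answer. The time and space bounds follow because $\log n=O(N\log N)$. ∎

For Theorem 2.3 we combine the code quotients of Khot and Naor (2006) with concatenation of the seven-bit code used by Steane (1996). Andoni and Krauthgamer (2010) used Fourier analysis of protocols in a related way for strings.

For $u\in\mathbb F_2^3$, let $h(u)\in\mathbb F_2^7$ list the inner products of $u$ with the nonzero vectors of $\mathbb F_2^3$. Its weight is $0$ or $4$. Write $\mathbf 1$ for an all-ones vector, and $|z|$ for the weight of a binary vector.

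We define binary trees $T_j(z)$, for $z\in\mathbb F_2^{7^j}$. Let $T_0(0)$ be empty and let $T_0(1)$ be a single node. Given $z=(z_1,\dots,z_7)$ and $u$, form a *comb*: a path of $7+4\cdot24^j$ nodes, with $T_j(z_i+h_i(u)\mathbf 1)$ attached to its $i$th node for $i\le7$. Then $T_{j+1}(z)$ is the complete binary tree with eight leaves, in which the leaf with address $u$ is replaced by comb $u$. Also define subspaces
$$H_0=\{0\},\qquad H_{j+1}=\{(y_i+h_i(u)\mathbf 1)_{i\le7}:\ y_i\in H_j,\ u\in\mathbb F_2^3\}.$$

**Claim 3.8.** *The tree $T_j(z)$ has at most $24^j$ levels and $4\cdot56^j$ nodes, and depends only on the coset $z+H_j$. Moreover,*
$$d(T_j(z),T_j(z'))\le8^j|z+z'|,\qquad d(T_j(z),T_j(z+\mathbf 1))\ge24^j,$$
*and every vector of odd weight in $H_j^\perp$ has weight at least $3^j$.*

**Proof:** We use induction, the case $j=0$ being clear. The tree $T_{j+1}(z)$ has $10+4\cdot24^j\le24^{j+1}$ levels. The largest sizes satisfy $s_{j+1}\le56s_j+95\cdot24^j$, so $s_j\le(1+95/32)56^j$. Adding a fixed vector to all addresses is an automorphism of the complete binary tree, which gives the invariance under $H_{j+1}$. Matching equal addresses gives the upper bound on $d$.

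For the lower bound, enlarging a correspondence does not raise its cost. So we may assume that the eight combs of $T_{j+1}(z)$ are paired with those of $T_{j+1}(z+\mathbf 1)$. Consider a pair with addresses $u,u'$.

If the eighth nodes of the two paths are not matched to each other, then no node below level $7+24^j$ of either comb is matched. This costs at least $6\cdot24^j$. Otherwise the $i$th attached trees can only be matched to each other. Their arguments differ by $\mathbf 1$ whenever $h_i(u+u')=0$, which happens for at least three $i$. In both cases the pair costs at least $3\cdot24^j$, and there are eight pairs.

Finally, let $w\in H_{j+1}^\perp$ have odd weight. Its seven blocks lie in $H_j^\perp$. The vector of their parities has odd weight and is orthogonal to every $h(u)$. No vector of weight one has this property, so at least three blocks have odd weight. ∎

**Proof of Theorem 2.3:** Take the largest $j$ with $4\cdot56^j\le N$, and put
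$$r=\frac{24^j}{2\gamma},\qquad p=\frac{(3/7)^j}{20\gamma}.$$
Let $z$ be uniform, and let $\eta$ be independent of $z$, with independent Bernoulli($p$) entries. For $\beta\in\{0,1\}$, give the parties $T_j(z)$ and $T_j(z+\eta+\beta\mathbf 1)$.

By Markov's inequality, $8^j|\eta|\le r$ with probability at least $0.9$. In that event, Claim 3.8 shows that the distance is at most $r$ for $\beta=0$, and at least $24^j-r\ge\gamma r$ for $\beta=1$. So the acceptance probabilities for the two values of $\beta$ differ by at least $1/5$. Fix the shared randomness so that this remains true.

The accepted pairs of vectors form at most $2^s$ disjoint rectangles $U\times V$. Both $U$ and $V$ are unions of cosets of $H_j$, so the Fourier coefficients of their indicators vanish outside $H_j^\perp$. The two probabilities of such a rectangle differ by
$$\Big|\,2\sum_{w\in H_j^\perp,\ |w|\text{ odd}}\widehat{\mathbf 1_U}(w)\,\widehat{\mathbf 1_V}(w)\,(1-2p)^{|w|}\Big|\le2\exp(-2p\,3^j),$$
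by Claim 3.8, Cauchy–Schwarz and Parseval. Therefore
$$\frac15\le2^{s+1}\exp\Big(-\frac{(9/7)^j}{10\gamma}\Big),$$
which gives $\gamma(s+4)\ge(9/7)^j/7$. Since $56^j>N/224$ and $\ln(9/7)/\ln56>0.06$, the theorem follows. ∎
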